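# Policy Iteration with Terrible Instruments: Three Weak Arms Find the Optimal Dose

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Syrgkanis (2026) show that an instrument too poor to identify a dose–response function can still support a small policy change that is safe to first order. We ask where such changes lead when they are repeated. With a binary instrument, in any dimension, the recommended vector field never changes, and the whole iteration is one line search. With a scalar dose and three or more instrument values, much more is possible. For a location first stage with strongly log-concave noise and a single-peaked response, we prove that iterating their tuning-free reduced-form nudge brings all units to a common dose. This dose is the optimal one whenever the instrument is *weak* enough, although the moments do not identify it at any stage. Some restriction on strength is necessary. With three equally likely, equally spaced arms and Gaussian noise, the iteration always finds the optimum if the first-stage $R^2$ is at most $1/2$. If $R^2$ is at least $2/3$, it misses the optimum of some strongly concave responses.

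## 1 Introduction

Suppose that outcomes follow $Y(x)=g(x)+U$, that the natural dose $X$ is confounded with $U$, and that an instrument $Z$ satisfies $\mathbb E[U\mid Z]=0$. If $Z$ takes $k$ values, which we call arms, its moments determine at most $k$ linear functionals of $g$. Lin and Syrgkanis (2026) show that these suffice for a safe step: the gradient of the compatible response of least gradient energy has a nonnegative first-order effect. They also give a tuning-free direction built from the reduced form $\mathbb E[Y\mid Z]$.

After the step is taken, the instrument is still valid. It now shifts a different dose distribution, so it reveals different functionals of $g$, and the planner can step again. *How far can repeated safe steps go, when the instrument never identifies the response?*

We study the population limit of many small steps. Each step uses only the data generated by the current policy.

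**Two arms give a line search.** With a binary instrument, re-solving the selection problem returns the same vector field, up to a scalar, at every time (Theorem 5.1). This holds for both directions and in every dimension. New data only tell the planner when to stop.

**Three weak arms give the optimum.** Let $X=m_Z+V$ be scalar, with strongly log-concave noise $V$, and let $g$ be single-peaked. With $k\ge3$ arms, the reduced-form iteration sends every unit to the same dose (Theorem 6.4). Our main result is that this dose maximizes $g$ whenever an explicit first-stage quantity $\varrho$ is less than one (Theorem 6.5). The condition does not involve $g$, and it holds whenever the arm means are close enough together. The mean outcome then rises monotonically to the value available to a planner who knows $g$.

**Three strong arms can miss it.** A strong instrument can concentrate the doses before it has located the peak. We prove that this happens in the three-arm Gaussian design once adjacent arms are more than $2\sqrt{\log2}$ noise standard deviations apart (Theorem 7.1). Thus strengthening a valid instrument can make the final policy worse.

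**Scope.** The exact convergence theorems concern the reduced-form direction. For the minimum-gradient-energy direction with three arms, we prove approximate optimality as the instrument weakens (Proposition 8.1). Finitely many rounds of finite samples suffice for any fixed accuracy (Corollary 6.7), but we do not bound their number, and weak instruments remain statistically expensive. We do not determine the exact strength at which failure begins, or treat three or more arms with a multivariate dose.

**Organization.** Sections 2 and 3 give an example and discuss earlier work. Section 4 defines the iterations, and Section 5 treats two arms. Section 6 proves convergence, Section 7 proves failure, and Section 8 returns to minimum-gradient-energy selection. Longer proofs are in the appendices.

## 2 An Illustrative Example

Let three equally likely arms have mean doses $-\delta,0,\delta$, with standard normal noise. The first-stage $R^2$ is $2\delta^2/(3+2\delta^2)$.

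The three mean outcomes contain two contrasts. If the high arm does better than the low arm, the safe nudge slides doses upward. If the middle arm does better than the average, the nudge squeezes doses together. A binary location instrument offers only the slide.

Consider the squeeze alone. Measure time so that the probability of a dose far in either tail decays at rate one. The width of the central part of the dose distribution then shrinks at rate

$$
3\,\mathbb P(\text{middle arm}\mid X=0)-1=\frac{2(1-e^{-\delta^2/2})}{1+2e^{-\delta^2/2}}.
$$

| $\delta^2$ | $1/4$ | $3/2$ | $4\log 2$ | $3$ |
|---|---|---|---|---|
| $R^2$ | $0.14$ | $0.50$ | $0.65$ | $0.67$ |
| Rate at the center | $0.08$ | $0.54$ | $1$ | $1.07$ |

Suppose the doses are gathering at the wrong place. The evidence for moving is the slope of $g$ there, multiplied by the width of the center. It competes with the poor outcomes of the few units left in the tails.

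If the tails empty faster than the center shrinks, we expect the slope eventually to dominate the arm comparison. If the center shrinks faster, the tails may hide the slope forever. Sections 6 and 7 make these two possibilities precise.

## 3 Related Work

**Safe nudges and interventions on instruments.** The model, both directions, and their one-step guarantees are due to Lin and Syrgkanis (2026). García Meixide and van der Laan (2025) study the treatment distributions obtained by reweighting an instrument. Both papers work from one observed distribution. We study the dynamics created by updating that distribution repeatedly.

**Discrete instruments.** The expression of an arm contrast as a weighted integral of $g'$ follows Angrist and Imbens (1995). Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify continuous responses with discrete instruments under independence and monotonicity restrictions. Chen, Zhang and Cui (2026) note a different distinction between two and three instrument values, concerning a relevance condition for identification. We use only mean outcomes by arm, and we do not identify the response.

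**Sequential decisions.** Kiefer and Wolfowitz (1952) find a peak by assigning experimental doses directly. Kallus (2018) and Ailer, Hartford and Kilbertus (2023) choose instruments adaptively. Lai and Robbins (1982) show that myopic control can stop learning too early. Here the instrument is fixed, every move is justified by the current moments, and failure can occur without sampling noise.

**Evolution strategies.** The closest dynamical analogues are the flows of Ollivier, Arnold, Auger and Hansen (2017) and Akimoto, Auger and Hansen (2012). Premature loss of variance, and its dependence on the selection weights, are familiar there. Those flows rank individual objective values and update a parametric distribution. Our state is an entire distribution function, and the feedback consists of $k$ group means.

**Tools.** We realize a change of density by a vector field as in Dacorogna and Moser (1990). Proposition 6.3 uses a determinant argument from total positivity (Karlin, 1968). The proof of Theorem 6.5 is modeled on distortion estimates in one-dimensional dynamics (de Melo and van Strien, 1993).

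## 4 Problem Statement and Preliminaries

Let $Z\in\{1,\dots,k\}$ have shares $\pi_j>0$. Let $p_j$ be the density of $X\in\mathbb R^d$ in arm $j$, and let $p=\sum_j\pi_jp_j$. At time $t$, a unit with natural dose $X$ receives $X_t=S_t(X)$, where $S_0$ is the identity. Its outcome is $Y_t=g(X_t)+U$. The policy value and the centered reduced form are

$$
W_t=\mathbb E[Y_t],\qquad r_t(j)=\mathbb E[Y_t\mid Z=j]-W_t.
$$

For a centered function $q$ of the instrument, let $a_t^q$ be the gradient field satisfying

$$
\mathbb E[a_t^q(X_t)\cdot\nabla\chi(X_t)]=\mathbb E[q(Z)\chi(X_t)]\quad\text{for all test functions }\chi. \tag{1}
$$

Its first-order effect is $\mathbb E[q(Z)r_t(Z)]$ under every response compatible with the current moments.

**Definition 4.1 (Policy iteration).** We consider two versions of the equation $\partial_tS_t=a_t\circ S_t$.

- In the *minimum-gradient-energy flow*, $a_t$ is the projection of $\nabla g$ onto $\{a_t^q:q\text{ centered}\}$ in $L^2(P_{X_t})$.
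- In the *reduced-form flow*, $a_t=a_t^{r_t}$.

The first field is the direction of Lin and Syrgkanis (2026, Section 5) for an unrestricted Sobolev response space. The second is their reduced-form direction (their Section 9), with a complete dictionary and without normalization. It is also a positive multiple of the minimum-gradient-energy direction for the single test $r_t$.

Both fields can be computed from the current data. Along the reduced-form flow,

$$
\dot W_t=\sum_j\pi_jr_t(j)^2\ge0. \tag{2}
$$

## 5 Policy Iteration with a Binary Instrument

The equation defining the safe direction changes as the doses move. With two arms, its solution does not.

**Theorem 5.1 (Two arms give a line search).** Let $k=2$, and let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain. Suppose that $g$ and the densities $p_1\ne p_2$ are smooth on $\overline\Omega$, with $p_1,p_2>0$. Let $\psi$ solve

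$$
-\operatorname{div}(p\nabla\psi)=p_2-p_1
$$

with zero normal derivative. Let $\Phi_\tau$ be the flow of $\nabla\psi$, and put $w(\tau)=\mathbb E[g(\Phi_\tau(X))]$.

Each flow in Definition 4.1 has a unique maximal smooth solution among diffeomorphisms of $\overline\Omega$. It is $S_t=\Phi_{\tau(t)}$, where $\tau(0)=0$ and, respectively,

$$
\dot\tau=\frac{w'(\tau)}{\mathbb E\|\nabla\psi(\Phi_\tau(X))\|^2}
\qquad\text{or}\qquad
\dot\tau=\pi_1\pi_2\,w'(\tau).
$$

Moreover, $w'(\tau(t))=r_t(2)-r_t(1)$. Neither flow passes a critical point of $w$.

*Proof.* Write $D_t\chi=\mathbb E[\chi(X_t)\mid Z=2]-\mathbb E[\chi(X_t)\mid Z=1]$. Let $\psi_t$ be the mean-zero solution of the Neumann problem at time $t$. It is smooth in time and space by elliptic regularity, and

$$
\mathbb E[(\nabla\psi_t\cdot\nabla\chi)(X_t)]=D_t\chi\qquad(\chi\in C^\infty(\overline\Omega)). \tag{3}
$$

Both flows have velocity $c_t\nabla\psi_t$ for a scalar $c_t$. Put $\tilde\chi=\nabla\psi_t\cdot\nabla\chi$. Differentiating (3) gives

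$$
\mathbb E[(\nabla\dot\psi_t\cdot\nabla\chi)(X_t)]+c_t\,\mathbb E[(\nabla\psi_t\cdot\nabla\tilde\chi)(X_t)]=c_tD_t\tilde\chi.
$$

The terms containing $c_t$ cancel, by (3) applied to $\tilde\chi$. Taking $\chi=\dot\psi_t$ gives $\nabla\dot\psi_t=0$.

Conversely, $\nabla\psi\cdot\nabla(\chi\circ\Phi_\tau)=(\nabla\psi\cdot\nabla\chi)\circ\Phi_\tau$. Applying (3) at time zero to $\chi\circ\Phi_\tau$ shows that $\psi$ solves (3) under every policy $\Phi_\tau$. Taking $\chi=g$ identifies $w'$. The two speeds follow from Definition 4.1. ∎

## 6 Convergence to the Optimal Dose

From now on the dose is scalar. In this section and the next, "the flow" means the reduced-form flow.

**Assumption 6.1 (First stage).** We have $X=m_Z+V$, with $m_1<\dots<m_k$ and $V$ independent of $Z$. The density of $V$ is $f=e^{-\Lambda}$, where $\Lambda\in C^2$ and $0<\underline\lambda\le\Lambda''\le\lambda$. We write $\Delta=m_k-m_1$.

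**Assumption 6.2 (Single peak).** The response is $C^1$, with $g'>0$ on $(-\infty,x^*)$ and $g'<0$ on $(x^*,\infty)$. Also, $\mathbb E|g(X)|<\infty$, and both limits $g(\pm\infty)$ are less than $W_0$.

The last condition says that extreme doses are worse than the status quo. It is automatic when $g$ is also concave. The dependence between $U$ and $V$ is unrestricted. The flow itself does not use the shape of $g$.

Let $F_j$ and $F$ be the distribution functions of $p_j$ and $p$, and let $\bar F=1-F$. Put $\xi_t=S_t^{-1}$, so that $G_t=F\circ\xi_t$ is the distribution function of $X_t$. By (1), the flux of units across a dose $x$ is $\mathbb E[r_t(Z)\mathbf 1\{X_t>x\}]$. With $C_j=F_j\circ F^{-1}$, the flow is therefore

$$
\partial_tG_t=\sum_j\pi_jr_t(j)\,C_j(G_t),\qquad
r_t(j)=\int\bigl(G_t-C_j(G_t)\bigr)g'\,dx. \tag{4}
$$

Lemma A.1 gives a unique global solution. Equation (4) is invariant under smooth increasing changes of the dose scale, so the results also cover, for example, log-normal doses.

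### 6.1 Sliding and squeezing

For $1\le j\le k-1$, define

$$
N_j=\sum_{i\le j}\pi_i(F_i-F_{j+1}),\qquad N=N_{k-1}=F-F_k,\qquad
\zeta_j=\frac{N_j}{N},\qquad h=\frac{\pi_k}{1-\pi_k}\frac Np.
$$

Lemma A.2 shows that $h$ is positive and bounded, and that $\ell_{ij}=\log(N_j/N_i)$ is strictly increasing for $i<j$.

We label a unit with natural dose $\xi$ by $y(\xi)=\int_0^\xi ds/h(s)$, which ranges over $\mathbb R$. Functions of $\xi$ are also regarded as functions of $y$. A prime on such a function denotes its $\xi$-derivative, and $\partial_y=h\,\partial_\xi$. Put

$$
y_t(x)=y(\xi_t(x)),\qquad u_t=y_t(x^*).
$$

Thus $u_t$ labels the unit currently receiving the optimal dose.

Let $\Pi_j=\pi_1+\dots+\pi_j$. The orthogonal (Helmert) decomposition of a covariance is

$$
\operatorname{Cov}(a_Z,b_Z)=\sum_{j<k}\frac{\pi_{j+1}}{\Pi_j\Pi_{j+1}}H_j(a)H_j(b),
\qquad H_j(a)=\sum_{i\le j}\pi_i(a_i-a_{j+1}).
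$$

We have $H_j(r_t)=-\int N_j(y_t)g'\,dx$ and $\partial_tG_t=ph\,\dot y_t$. Hence (4) becomes

$$
\dot y_t(x)=-\int K(y_t(x),y_t(\tilde x))\,\beta_t(d\tilde x),\qquad
\beta_t(dx)=N(y_t(x))g'(x)\,dx, \tag{5}
$$

where

$$
K(y,\tilde y)=\sum_{j<k}\gamma_j\zeta_j(y)\zeta_j(\tilde y),\qquad
\gamma_j=\frac{1-\pi_k}{\pi_k}\frac{\pi_{j+1}}{\Pi_j\Pi_{j+1}}.
$$

Since $\gamma_{k-1}=\zeta_{k-1}=1$ and $0<\zeta_j\le1$, we have $1\le K\le\sum_j\gamma_j$.

The unit at the peak can move in either direction. We remove the part of the motion that accompanies it. Set $A(y,u)=K(y,u)/K(u,u)$. Let $\Gamma_{u,\omega}(y)$ be the value at $s=\omega$ of the solution of

$$
\frac{d\mathsf y}{ds}=A(\mathsf y,s),\qquad \mathsf y(u)=y.
$$

These *sliding maps* are increasing diffeomorphisms of $\mathbb R$, and $\Gamma_{u,\omega}(u)=\omega$. Finally, for $i<j\le k-1$, let

$$
B_{ij}(y,u)=\zeta_i(y)\zeta_j(u)-\zeta_j(y)\zeta_i(u)
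=\zeta_i(y)\zeta_j(u)\bigl(1-e^{\ell_{ij}(y)-\ell_{ij}(u)}\bigr). \tag{6}
$$

This quantity has the sign of $u-y$.

**Proposition 6.3 (After sliding, every step squeezes toward the peak).** Suppose Assumptions 6.1 and 6.2 hold. Fix $\omega\in\mathbb R$, and put $z_t(x)=\omega-\Gamma_{u_t,\omega}(y_t(x))$. There are $\nu_{ij}(t)\ge0$ such that

$$
\dot z_t(x)=\bigl(\partial_y\Gamma_{u_t,\omega}\cdot R_t\bigr)(y_t(x)),\qquad
R_t(y)=\sum_{i<j}\nu_{ij}(t)B_{ij}(y,u_t). \tag{7}
$$

In particular, $z_t(x)$ has the sign of $x^*-x$, and $|z_t(x)|$ is nondecreasing in $t$.

*Proof.* The Cauchy–Binet identity gives

$$
K(y,\tilde y)K(u,u)-K(y,u)K(u,\tilde y)=\sum_{i<j}\gamma_i\gamma_jB_{ij}(y,u)B_{ij}(\tilde y,u).
$$

Apply (5) at $x$ and at $x^*$. This yields $\dot y_t=A(y_t,u_t)\dot u_t-R_t(y_t)$, with

$$
\nu_{ij}(t)=\frac{\gamma_i\gamma_j}{K(u_t,u_t)}\int B_{ij}(y_t(x),u_t)\,\beta_t(dx).
$$

Both $B_{ij}(y_t(x),u_t)$ and $g'(x)$ have the sign of $x^*-x$, so $\nu_{ij}\ge0$. The identity $\partial_u\Gamma_{u,\omega}+A\,\partial_y\Gamma_{u,\omega}=0$ now gives (7). ∎

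With two arms, the sum in (7) is empty. A third arm supplies a squeeze, and this is enough to concentrate the population.

**Theorem 6.4 (A common limiting dose).** Suppose Assumptions 6.1 and 6.2 hold.

1. If $k=2$, then $\lim_tW_t<g(x^*)$.
2. If $k\ge3$, there is $x_\infty\in\mathbb R$ such that $S_t(\xi)\to x_\infty$ for every $\xi$, and $W_t\uparrow g(x_\infty)$. If $x_\infty<x^*$, then $u_t\to+\infty$. If $x_\infty>x^*$, then $u_t\to-\infty$.

### 6.2 Weak instruments reach the optimum

It remains to exclude concentration at the wrong dose. Define

$$
\varrho_+=\sup_\xi\,h(\xi)\Bigl(\log\frac{N}{N_1}\Bigr)'(\xi).
$$

Let $\varrho_-$ be the same quantity for the reflected dose $-X$, with the arms in reverse order. Put $\varrho=\max\{\varrho_+,\varrho_-\}$. This number depends only on the law of $(X,Z)$. It bounds the speed at which a squeeze compresses the center, relative to the speed at which it empties a tail.

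**Theorem 6.5 (Convergence to the optimal dose).** Suppose Assumption 6.1 holds, $k\ge3$, and $\varrho<1$. For every response satisfying Assumption 6.2,

$$
S_t(\xi)\longrightarrow x^*\quad\text{for every }\xi,\qquad W_t\uparrow\max_xg(x).
$$

The proof is in Appendix A.4. If $x_\infty<x^*$, the peak recedes into the upper tail, so $u_t\to\infty$. We show that the center still contributes at least a constant times $u_t^{-2}e^{-\rho u_t}$ to (5). Doses above the peak contribute at most a constant times $e^{-\tilde\rho u_t}$, where $\varrho<\rho<\tilde\rho<1$. The center eventually dominates, which forces $u_t$ to decrease.

**Corollary 6.6 (Explicit conditions).** Under Assumption 6.1 with $k\ge3$,

$$
\varrho\le\max\Bigl\{1,\frac{\pi_1}{1-\pi_1},\frac{\pi_k}{1-\pi_k}\Bigr\}\,
\frac{\lambda\Delta^2}{2}\,e^{\lambda\Delta^2/8}. \tag{8}
$$

Thus $\varrho<1$ for all sufficiently small $\Delta$. Each of the following also implies $\varrho<1$:

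1. $\pi_1,\pi_k\le1/2$ and $\lambda\Delta^2\le3/2$.
2. There are three equally likely arms with common spacing $\delta$, and $\lambda\delta^2\le3/2$. For Gaussian noise, this says $R^2\le1/2$.
3. The shares $\pi_1$ and $\pi_k$ are below a positive constant depending only on $f$ and $\Delta$.

The flow has a simple discrete version. In each round, draw $n$ new units, let $\hat r$ be their mean outcomes by arm, centered with weights $\pi_j$, and update

$$
G\longleftarrow\sum_j\pi_j\bigl(1+\epsilon\hat r(j)\bigr)C_j(G),\qquad S=G^{-1}\circ F. \tag{9}
$$

Skip the round if an arm is empty or $\epsilon\max_j|\hat r(j)|\ge1$.

**Corollary 6.7 (Finitely many rounds).** In the setting of Theorem 6.5, suppose the law of $(X,Z)$ is known. For each $\eta>0$, there are a step $\epsilon$, a sample size $n$ and a finite number of rounds after which (9) has value at least $g(x^*)-\eta$, with probability at least $1-\eta$.

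**Remark 6.8 (The peak remains unidentified).** At no time do the current moments determine $x^*$, even among single-peaked responses. One can move the zero of $g'$ slightly and restore the finitely many moments by small changes where $g'\neq0$.

## 7 Premature Collapse under a Strong Instrument

We return to the example of Section 2. Suppose that doses outside a window $[-b,b]$ are very harmful. With a strong instrument, the limiting dose then nearly ignores the response inside the window.

**Theorem 7.1 (Strong instruments can miss the peak).** Let three equally likely arms have means $-\delta,0,\delta$, with standard normal noise and $\delta^2>4\log2$. Fix $b>0$ and $x^*\in[-b,b]$. Let $g_1$ be any $C^1$ function whose derivative has the sign of $x^*-x$ and grows at most linearly. For $L>0$, put

$$
g(x)=g_1(x)-L(|x|-b)_+^2.
$$

Then $g$ satisfies Assumption 6.2 with peak $x^*$, but the limiting dose satisfies $x_\infty\to0$ as $L\to\infty$.

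The proof is in Appendix B. For example, $g_1(x)=-(x-b)^2$ makes $g$ strongly concave. If $R^2\ge2/3$ and $L$ is large, the flow ends near dose zero and loses about $b^2$ in value. If $0<R^2\le1/2$, it ends at the optimal dose $b$ for every $L$.

## 8 The Minimum-Gradient-Energy Flow under Weak Instruments

The minimum-gradient-energy flow weights the contrasts by a Gram matrix that changes with the policy. Proposition 6.3 therefore does not apply. We can still describe this flow when the instrument is very weak.

**Proposition 8.1 (Weak-instrument limit).** Let $k=3$ and $X=\delta s_Z+V$, with $V$ standard normal and independent of $Z$. Hold the shares and $s_1<s_2<s_3$ fixed. Suppose that $g\in C^2$, that $g''$ is bounded, and that $g''\le-\mu<0$. For every $T$, the minimum-gradient-energy flow exists on $[0,T]$ for all sufficiently small $\delta>0$, and

$$
\limsup_{\delta\downarrow0}\,\bigl(g(x^*)-W_T\bigr)\le e^{-2\mu T}\bigl(g(x^*)-\mathbb E[g(V)]\bigr).
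$$

This is the same bound that strong concavity gives for the flow $\dot X_t=g'(X_t)$ of a planner who knows $g$. The proof, in Appendix C, identifies the limit as a gradient flow on Gaussian laws of the kind studied by Lambert et al. (2022).

## Disclosure of AI Assistance

An AI system developed and wrote this paper. No numerical experiments were run.

## Appendix A. Proofs of Results in Section 6

The positive constants $c$ and $C$ may change between lines. They do not depend on time.

### A.1 Existence

**Lemma A.1.** Suppose Assumption 6.1 holds. Let $g\in C^1$ be nondecreasing before $x^*$ and nondecreasing after it, with $\mathbb E|g(X)|<\infty$. Then (4) has a unique global solution with continuous $r_t$. Each $G_t$ is a distribution function with a positive density. Equation (2) holds, and $r_t\to0$.

*Proof.* For any dose distribution $G$ with value $W$, Tonelli's theorem gives

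$$
g(x^*)-W=\int_{-\infty}^{x^*}G\,|g'|\,dx+\int_{x^*}^\infty(1-G)\,|g'|\,dx. \tag{A.1}
$$

In particular, $\int F\bar F|g'|<\infty$.

Let $\mathcal B$ be the Banach space of continuous functions $\chi$ with finite norm $\sup|\chi|/(F\bar F)$. The function $\tilde C_j(v)=C_j(v)-v$ is Lipschitz and vanishes at $0$ and $1$. Extend it by zero outside $[0,1]$. Equation (4) reads

$$
\dot G=\sum_j\pi_jr(j)\tilde C_j(G),\qquad r(j)=-\int\tilde C_j(G)g'\,dx.
$$

Its right side is Lipschitz on bounded subsets of $F+\mathcal B$. Picard's theorem gives local existence and uniqueness there. Any solution with continuous $r_t$ lies in this space, by Gronwall's inequality.

For each $x$, the number $G_t(x)$ follows the same scalar vector field. This field is Lipschitz on $[0,1]$, is $C^1$ inside, and vanishes at the endpoints. Hence $G_t$ is a distribution function with positive density, and $r_t$ is its centered reduced form. Differentiating (A.1) gives (2).

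Since $g\le g(x^*)$, we have $|r_t(j)|\le(g(x^*)-W_0)/\pi_j$. The right side of the equation thus grows at most linearly along the solution, which is therefore global.

Finally, (A.1) gives $|\dot r_t(j)|\le C\int\min(G_t,1-G_t)|g'|\le C$. By (2), $r_t(j)$ is square integrable in time. A Lipschitz, square-integrable function on $[0,\infty)$ tends to zero. ∎

### A.2 Properties of the first stage

**Lemma A.2.** Under Assumption 6.1, the following hold.

(a) We have $c\min(F,\bar F)\le N\le C\min(F,\bar F)$, and $h,h'$ are bounded. As $\xi\to+\infty$, we have $h\asymp1/\xi$, $h'\to0$ and $\partial_y\log N\to-1$.

(b) For $i<j$, we have $0<\ell_{ij}'\le\lambda\Delta$, the derivative $\ell_{ij}''$ is bounded, and $\liminf_{\xi\to+\infty}\ell_{ij}'>0$.

(c) The functions $\partial_y\zeta_j$ and $\partial_y^2\zeta_j$ are bounded. For $j\le k-2$, $\int_0^\infty\zeta_j\,dy<\infty$.

(d) For each $\varepsilon>0$, all sufficiently large $u$, and all $y<u$,

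$$
-\partial_y\log B_{ij}(y,u)\le\varrho_++\varepsilon+\frac1{u-y}.
$$

*Proof.* (a) As $\xi\to+\infty$, strong convexity of $\Lambda$ gives $p_j/p_k\to0$ for $j<k$. Hence $N/\bar F\to(1-\pi_k)/\pi_k$. Similarly, $N/F\to1$ at $-\infty$. Since $N>0$, the first assertion follows.

For $s\geq0$,

$$
0\le\Lambda(a+s)-\Lambda(a)-\Lambda'(a)s\le\lambda s^2/2.
$$

Integration gives $\int_a^\infty f\sim f(a)/\Lambda'(a)$ as $a\to\infty$, and similarly in the left tail. Therefore $h\sim1/\Lambda'(\xi-m_k)$ at $+\infty$, and $h=O(1/|\xi|)$ at $-\infty$. Also $-p'/p=\Lambda'(\xi-m_k)+O(1)$. The remaining assertions follow from

$$
\partial_y\log N=\frac{\pi_k}{1-\pi_k}\Bigl(1-\frac{p_k}p\Bigr),\qquad
h'=\partial_y\log N-h\,\frac{p'}p.
$$

(b) With $\Pi(s)=\mathbb P(m_Z\le s)$,

$$
N_j(\xi)=\int_{m_1}^{m_{j+1}}f(\xi-s)\Pi(s)\,ds.
$$

Let $\mathbb E_j$ denote expectation over $s$ under the normalized integrand. Then

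$$
(\log N_j)'=\mathbb E_j[-\Lambda'(\xi-s)],\qquad
(\log N_j)''=\operatorname{Var}_j(\Lambda'(\xi-s))-\mathbb E_j[\Lambda''(\xi-s)]. \tag{A.2}
$$

The function $s\mapsto-\Lambda'(\xi-s)$ has slope in $[\underline\lambda,\lambda]$. The $i$th law is the $j$th law conditioned on $s<m_{i+1}$. These facts give the bounds on both derivatives. As $\xi\to\infty$, the $j$th law concentrates at $m_{j+1}$. Hence $\liminf\ell_{ij}'\ge\underline\lambda(m_{j+1}-m_{i+1})$.

(c) For $j\le k-2$, write $\zeta_j=e^{-\ell_{j,k-1}}\le1$. The derivative bounds follow from (a) and (b). At $+\infty$, $\zeta_j$ decays exponentially in $\xi$, whereas $dy/d\xi=O(\xi)$.

(d) Write $\ell=\ell_{ij}$. By (b), $-\partial_y\log\zeta_i=h\ell_{i,k-1}'\le h\ell_{1,k-1}'\le\varrho_+$. Differentiating (6) and using $e^a-1\ge a$ gives

$$
-\partial_y\log B_{ij}\le\varrho_++\frac{\partial_y\ell(y)}{\ell(u)-\ell(y)}.
$$

By (a) and (b), $\partial_y\log\partial_y\ell=h'+h\ell''/\ell'\to0$ at $+\infty$. Choose $y_1$ beyond which this quantity is at least $-\varepsilon$. For $y_1\le y<u$, integration yields

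$$
\frac{\partial_y\ell(y)}{\ell(u)-\ell(y)}\le\frac{\varepsilon}{1-e^{-\varepsilon(u-y)}}\le\varepsilon+\frac1{u-y}.
$$

For $y<y_1$, the ratio is at most $C/(\ell(u)-\ell(y_1))$. This is less than $\varepsilon$ for large $u$. ∎

### A.3 Proof of Theorem 6.4

**Two arms.** Here $K=1$, so $y_t(x)=y_0(x)+u_t-u_0$. If $u_t$ were unbounded, the doses would escape to one end of the line along a subsequence. The limiting value would be at most $\max\{g(-\infty),g(+\infty)\}<W_0$, contradicting (2). Thus $u_t$ is bounded, and $G_t(x^*-1)$ is bounded away from zero. This proves part 1.

Now let $k\ge3$. Proposition 6.3, with $\omega=u_0$, gives

$$
y_t(x)\le\Gamma_{u_0,u_t}(y_0(x))\quad(x<x^*),\qquad
y_t(x)\ge\Gamma_{u_0,u_t}(y_0(x))\quad(x>x^*). \tag{A.3}
$$

**Case 1: $u_{t_n}\to\bar u\in\mathbb R$ for some $t_n\to\infty$.** Since $\zeta_1$ is strictly decreasing,

$$
\int|\zeta_1(y_t)-\zeta_1(u_t)|\,N(y_t)\,|g'|\,dx
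=-H_1(r_t)+\zeta_1(u_t)H_{k-1}(r_t)\longrightarrow0. \tag{A.4}
$$

For $x\ne x^*$, the quantity $|z_t(x)|$ increases to a limit in $(0,\infty]$. Suppose this limit is finite for some $x$. It is then finite throughout the interval between $x$ and $x^*$. In the interior of that interval, $y_{t_n}$ has finite pointwise limits different from $\bar u$. Fatou's lemma contradicts (A.4).

Thus $G_{t_n}(x)\to\mathbf 1\{x>x^*\}$ for every $x\ne x^*$. Since $A$ is bounded, $|\Gamma_{u_0,u_{t_n}}(y)-y|\le C$. By Lemma A.2(a), $\log F$ and $\log\bar F$ are Lipschitz in $y$. Therefore (A.3) gives $G_{t_n}\le CF$ below $x^*$ and $1-G_{t_n}\le C\bar F$ above it.

Dominated convergence in (A.1) gives $W_{t_n}\to g(x^*)$. By monotonicity, $W_t\to g(x^*)$. Hence $X_t\to x^*$ in probability, and every quantile converges to $x^*$.

**Case 2: $|u_t|\to\infty$.** By continuity and reflection, we may assume that $u_t\to+\infty$. Since $A>0$, (A.3) gives $y_t(x)\ge\max\{y_0(x),u_t\}$ for $x>x^*$ and large $t$. Dominated convergence shows that

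$$
\int_{x^*}^\infty(1-G_t)|g'|\,dx\to0.
$$

Thus $|\beta_t|((x^*,\infty))\to0$. Also $\beta_t(\mathbb R)=-H_{k-1}(r_t)\to0$. It follows that $|\beta_t|(\mathbb R)\to0$, and Lemma A.2(a) gives

$$
\int\min(G_t,1-G_t)\,|g'|\,dx\to0. \tag{A.5}
$$

Let $\bar x_t$ be the median of $X_t$. The integral in (A.5) bounds $\mathbb E|g(X_t)-g(\bar x_t)|$. Hence $g(\bar x_t)\to\lim W_t>g(-\infty)$. Since $\bar x_t<x^*$ eventually, it converges to the unique $x_\infty\le x^*$ with $g(x_\infty)=\lim W_t$.

By (A.5), the integral of $|g'|$ between the median and any fixed quantile tends to zero. Every quantile therefore converges to $x_\infty$. The two cases also give the assertions about $u_t$. ∎

### A.4 Proof of Theorem 6.5

Suppose that $x_\infty\ne x^*$. By reflection and Theorem 6.4, we may assume that $x_\infty<x^*$ and $u_t\to+\infty$. Choose $\varrho_+<\rho<\tilde\rho<1$. Then choose $\varepsilon>0$ such that

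$$
e^\varepsilon(\varrho_++2\varepsilon)\le\rho,\qquad e^{2\varepsilon}\le2.
$$

**Sliding is nearly a translation.** We have

$$
A(y,s)-1=\frac1{K(s,s)}\sum_{j\le k-2}\gamma_j\zeta_j(s)\bigl(\zeta_j(y)-\zeta_j(s)\bigr).
$$

By Lemma A.2(c), the supremum over $y$ of $|A-1|+|\partial_yA|+|\partial_y^2A|$ is integrable in $s$ at $+\infty$. Along the solution $\mathsf y(s)$ defining $\Gamma=\Gamma_{u,\omega}$,

$$
\log\partial_y\Gamma=\int_u^\omega(\partial_yA)(\mathsf y(s),s)\,ds,\qquad
\partial_y\log\partial_y\Gamma=\int_u^\omega(\partial_y^2A)(\mathsf y(s),s)\,\partial_y\mathsf y(s)\,ds.
$$

We can thus fix $\omega$ so large that, for all $u\ge\omega$ and all $y$,

$$
|\Gamma(y)-(y-u+\omega)|\le\varepsilon,\qquad
|\log\partial_y\Gamma|\le\varepsilon,\qquad
|\partial_y\log\partial_y\Gamma|\le\varepsilon. \tag{A.6}
$$

Take $\omega$ large enough also that Lemma A.2(d) holds for $u\ge\omega$, and that $\partial_y\log N\le-\tilde\rho$ on $[\omega,\infty)$. Define $z_t$ using this $\omega$. Fix $T$ such that $u_t\ge\omega$ for $t\ge T$.

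**A monotone distortion bound.** Write (7) as $\dot z=\mathsf v_t(z)$, where $\mathsf v_t(z)=\partial_y\Gamma(y)R_t(y)$, $z=\omega-\Gamma(y)$ and $\Gamma=\Gamma_{u_t,\omega}$. For $y<u_t$, (A.6) gives $0<z\le e^\varepsilon(u_t-y)$. Since all $\nu_{ij}$ are nonnegative, Lemma A.2(d) gives

$$
-\partial_yR_t\le\Bigl(\varrho_++\varepsilon+\frac1{u_t-y}\Bigr)R_t.
$$

Using $\partial_z=-(\partial_y\Gamma)^{-1}\partial_y$, we obtain

$$
\partial_z\mathsf v_t(z)\le e^\varepsilon\Bigl(\varrho_++2\varepsilon+\frac{e^\varepsilon}z\Bigr)\mathsf v_t(z)
\le\Bigl(\rho+\frac2z\Bigr)\mathsf v_t(z)\qquad(z>0).
$$

The variational equation is $\frac d{dt}\log|\partial_xz_t|=\partial_z\mathsf v_t(z_t)$. Consequently, for every $x<x^*$,

$$
|\partial_xz_t(x)|\;z_t(x)^{-2}\,e^{-\rho z_t(x)}\quad\text{is nonincreasing for }t\ge T. \tag{A.7}
$$

**The contribution of the center.** Choose a compact interval $J\subset(-\infty,x^*)$ with $x_\infty$ in its interior. At time $T$, the quantity in (A.7) is bounded on $J$. By Theorem 6.4, the interval $J_t=y_t^{-1}([0,1])$ lies in $J$ for large $t$.

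On $J_t$, we have $z_t\le u_t+\varepsilon$, so (A.7) gives $|\partial_xz_t|\le Cu_t^2e^{\rho u_t}$. By (A.6), $z_t$ changes by at least $e^{-\varepsilon}$ across $J_t$. Thus $|J_t|\ge c\,u_t^{-2}e^{-\rho u_t}$. Since $g'$ is bounded away from zero on $J$, and $N$ is bounded away from zero for $y\in[0,1]$,

$$
\beta_t((-\infty,x^*))\ge c\,u_t^{-2}e^{-\rho u_t}. \tag{A.8}
$$

**The contribution beyond the peak.** For $x>x^*$, the monotonicity of $|z_t(x)|$ and (A.6) give

$$
y_t(x)\ge y_T(x)+u_t-u_T-2\varepsilon.
$$

Here $y_T(x)\ge\omega$. For large $t$, it follows that $N(y_t(x))\le Ce^{-\tilde\rho u_t}N(y_T(x))$, uniformly in $x>x^*$. Integration against $|g'|$ gives

$$
|\beta_t|((x^*,\infty))\le Ce^{-\tilde\rho u_t}. \tag{A.9}
$$

**Conclusion.** Apply (5) at $x^*$, and use $1\le K\le C$. By (A.8) and (A.9),

$$
\dot u_t\le-c\,u_t^{-2}e^{-\rho u_t}+Ce^{-\tilde\rho u_t}<0
$$

for all sufficiently large $t$. This contradicts $u_t\to\infty$. ∎

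### A.5 Proofs of Corollaries 6.6 and 6.7

*Proof of Corollary 6.6.* On an interval of length $D$, the function $\Lambda$ lies above its chord minus $\lambda D^2/8$. The exponential of an affine function is convex. Hence

$$
\int_a^{a+D}f\le\frac D2e^{\lambda D^2/8}\bigl(f(a)+f(a+D)\bigr). \tag{A.10}
$$

Applying this to each $F_j-F_k$ yields

$$
h\le\frac\Delta2e^{\lambda\Delta^2/8}\,\frac1p\Bigl(\frac{\pi_k}{1-\pi_k}\sum_{j<k}\pi_jp_j+\pi_kp_k\Bigr).
$$

Together with $\ell_{1,k-1}'\le\lambda\Delta$ and reflection, this proves (8). Part 1 follows because $\frac34e^{3/16}<1$.

For part 2, let $M_1=F_1-F_2$ and $M_2=F_2-F_3=M_1(\cdot-\delta)$. Then $N_1=M_1/3$ and $N=(M_1+2M_2)/3$, so

$$
h\,\ell_{12}'=\frac{M_2}{3p}\Bigl(\log\frac{M_2}{M_1}\Bigr)'.
$$

By (A.2), $(\log M_1)''\ge-\lambda$, so the second factor is at most $\lambda\delta$. By (A.10), the first is at most $\frac\delta2e^{\lambda\delta^2/8}$. Reflection gives the same bound for $\varrho_-$.

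For part 3, suppose $\pi_k\le1/2$, and take $a$ with $\Lambda'(a)>0$. For $\xi\ge m_k+a$, we have $h\le2(1-F_k)/p_k\le2/\Lambda'(a)$. For smaller $\xi$, we have $h\le2\pi_k\max_jF_j/p_j\le\pi_kC(f,a,\Delta)$. Choosing first $a$ large and then $\pi_k$ small gives $\varrho_+\le\lambda\Delta\sup h<1$. Reflection handles $\varrho_-$. ∎

*Proof of Corollary 6.7.* Choose $T$ with $W_T>g(x^*)-\eta/2$. Update (9) is Euler's method for the equation in Lemma A.1, with $\hat r$ in place of $r$. That equation is Lipschitz on bounded subsets of $F+\mathcal B$. The discrete Gronwall inequality therefore bounds the error at time $T$ by $C(\epsilon+\max|\hat r-r|)$, provided this is small. The maximum is over arms and rounds. By (A.1), the value is continuous on $F+\mathcal B$.

Fix $\epsilon$ small. On a bounded subset of $F+\mathcal B$, both tails of the dose are dominated by a constant times those of $F$. The outcomes are therefore uniformly integrable over these policies, and the weak law of large numbers holds uniformly. Choose $n$ large and take a union bound over the finitely many rounds. ∎

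## Appendix B. Proof of Theorem 7.1

Multiplying the response by a positive constant only rescales time. We may thus use $g=g_0+\eta g_1$, where $g_0=-(|x|-b)_+^2$ and $\eta=1/L$. We show that, for every sufficiently small $\alpha\in(0,b)$, we have $|x_\infty|\le\alpha$ when $\eta$ is small enough. Constants below may depend on $\alpha$, but not on $\eta\le1$.

**Change of time.** Let $M_1=F_1-F_2$ and $M_2=F_2-F_3$, so that

$$
r_t(j+1)-r_t(j)=\int M_j(\xi_t)g'\,dx. \tag{B.1}
$$

While $r_t(2)>0$, put $\theta=(r_t(3)-r_t(1))/r_t(2)$ and $d\tau=\frac12r_t(2)\,dt$. Since $\sum_jr_t(j)=0$, equation (4) becomes

$$
\frac{d\xi}{d\tau}=v_\theta(\xi):=\frac{(1-\theta)M_2(\xi)-(1+\theta)M_1(\xi)}{3p(\xi)}.
$$

The hypothesis on $\delta$ says exactly that

$$
v_0'(0)=\frac{2(1-e^{-\delta^2/2})}{1+2e^{-\delta^2/2}}>1.
$$

The ratio $M_1/M_2$ is strictly decreasing and equals one at zero. Also $M_2/(3p)\sim1/\xi$ at $+\infty$. For every small $\alpha$, we can therefore choose $\theta_0\in(0,1)$ such that, whenever $|\theta|\le\theta_0$,

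$$
v_\theta'\ge1+2\theta_0\ \text{ on }[-\alpha,\alpha],\qquad
\xi\,v_\theta(\xi)\ge c\ \text{ for }|\xi|\ge\alpha. \tag{B.2}
$$

We work on the maximal initial time interval on which $r_t(2)>0$ and $|\theta|<\theta_0$. We will show that it is $[0,\infty)$ for small $\eta$.

**The tails.** Put $E_\pm(\tau)=\exp\{-\int_0^\tau(1\mp\theta)\}$. For $\xi\ge\alpha$, the Gaussian likelihood ratios give

$$
\frac{M_2}{3\bar F}=1+O(e^{-\delta\xi}),\qquad
\frac{M_1}{3\bar F}=O(e^{-\delta\xi}),\qquad
\frac d{d\tau}\log\bar F(\xi)=-(1-\theta)+O(e^{-\delta\xi}). \tag{B.3}
$$

The reflected statements hold for $\xi\le-\alpha$.

By (B.2), a trajectory that reaches $|\xi|\ge\alpha$ stays there, and $\xi^2$ then increases at least linearly. The last error in (B.3) thus has a uniformly bounded integral. If $\pm\xi_\sigma(x)\ge\alpha$, then

$$
\bar F(|\xi_\tau(x)|)\asymp\bar F(|\xi_\sigma(x)|)\,\frac{E_\pm(\tau)}{E_\pm(\sigma)}\qquad(\tau\ge\sigma). \tag{B.4}
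$$

In particular, the expected penalties on the two sides satisfy

$$
P_\pm(\tau):=\int_{\pm x>b}2(|x|-b)\,\bar F(|\xi_\tau(x)|)\,dx\asymp E_\pm(\tau).
$$

**The center never outweighs the tails.** For $|x|<\alpha$, let $\sigma(x)$ be the time at which $\xi_\tau(x)$ leaves $(-\alpha,\alpha)$. The set $\{x:\sigma(x)>s\}$ is an interval. On it, (B.2) gives $\partial_x\xi_s\ge e^{(1+2\theta_0)s}$. Its length is therefore at most $2\alpha e^{-(1+2\theta_0)s}$.

By (B.4) and $E_\pm(s)\ge e^{-(1+\theta_0)s}$,

$$
\bar F(|\xi_\tau(x)|)\le Ce^{(1+\theta_0)\min\{\sigma(x),\tau\}}\bigl(E_+(\tau)+E_-(\tau)\bigr).
$$

The length bound shows that the exponential factor has a bounded integral over $(-\alpha,\alpha)$. For $|x|\ge\alpha$, use (B.4) with $\sigma=0$. Together these give

$$
\int(1+|x|)\,\bar F(|\xi_\tau(x)|)\,dx\le C(P_++P_-). \tag{B.5}
$$

**The two tails stay balanced.** We have $M_j(\xi)\le3\bar F(|\xi|)$. By (B.5), the term $\eta g_1$ contributes $O(\eta)(P_++P_-)$ to (B.1). On the support of $g_0'$, we have $|\xi_\tau|\ge c\sqrt\tau$. Hence, with $\varepsilon_\tau=\eta+e^{-c\sqrt\tau}$, (B.3) gives

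$$
r(2)-r(1)=3P_-+O(\varepsilon_\tau)(P_++P_-),\qquad
r(3)-r(2)=-3P_++O(\varepsilon_\tau)(P_++P_-).
$$

It also gives $\frac d{d\tau}\log P_\pm=-(1\mp\theta)+O(\varepsilon_\tau)$. Put $Q=\log(P_-/P_+)$. When $\varepsilon_\tau$ is small,

$$
\frac{r(2)}{P_++P_-}=1+O(\varepsilon_\tau),\qquad
\theta=3\tanh\frac Q2+O(\varepsilon_\tau),\qquad
\frac{dQ}{d\tau}=-6\tanh\frac Q2+O(\varepsilon_\tau). \tag{B.6}
$$

Choose $\tau_1$ and $\eta_1$ so that the three errors are smaller than $\min\{\theta_0/4,\,6\tanh(\theta_0/6)\}$ for $\tau\ge\tau_1$ and $\eta\le\eta_1$.

From time $\tau_1$ on, the set $\{|Q|\le\theta_0/3\}$ is forward invariant. On it, $|\theta|\le3\theta_0/4$ and $r(2)\ge(P_++P_-)/2$. The penalties are positive and continuous at every finite time $t$. A solution that enters this set after $\tau_1$ therefore satisfies both defining inequalities forever.

**Entry into the invariant set.** Lemma A.1 also applies when $\eta=0$. By symmetry and uniqueness, $\xi_t$ is then odd, and $\theta=Q=0$. Moreover,

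$$
3r_t(2)=\int(M_1-M_2)(\xi_t)g_0'\,dx>0.
$$

Here $\xi_\tau$ is the flow of $v_0$. Thus $r(2)$ is a positive continuous function of $\tau\in[0,\infty)$, and $\tau(t)\to\infty$.

Choose $t_1$ with $\tau(t_1)>\tau_1$. The solution in $F+\mathcal B$ depends continuously on $\eta$ over $[0,t_1]$. For small $\eta$, both defining inequalities hold up to $t_1$, while $\tau(t_1)>\tau_1$ and $|Q|<\theta_0/3$ at that time.

Thus (B.2) applies forever. It gives $\xi_t(\alpha)\ge\alpha$ and $\xi_t(-\alpha)\le-\alpha$, so $|S_t(0)|\le\alpha$. Theorem 6.4 yields $|x_\infty|\le\alpha$. ∎

## Appendix C. Proof of Proposition 8.1

**A basis with a limit.** At a policy $S$, the fields in (1) have the form $a(S(\xi))=e(\xi)S'(\xi)$, where $e$ is in the span of $(F_1-F_2)/p$ and $(F_2-F_3)/p$. This span consists of the functions $\mathcal H_\varsigma(\delta\xi,\delta)$, where

$$
\mathcal H_\varsigma(v,\delta)=\frac{\int_{s_1}^{s_3}e^{vs-\delta^2s^2/2}\varsigma(s)\,ds}{\sum_j\pi_je^{vs_j-\delta^2s_j^2/2}}
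$$

and $\varsigma$ is constant on each of $(s_1,s_2)$ and $(s_2,s_3)$. Each $\mathcal H_\varsigma$ and its first two $v$-derivatives are bounded, uniformly in $\delta\le1$.

Choose $\varsigma_1,\varsigma_2$ with $\int\varsigma_1=1$, $\int\varsigma_2=0$ and $\int s\varsigma_2=1$. Put

$$
\mathbf e^\delta(\xi)=\bigl(\mathcal H_{\varsigma_1}(\delta\xi,\delta),\ \delta^{-1}\mathcal H_{\varsigma_2}(\delta\xi,\delta)\bigr),\qquad
\mathbf e^0(\xi)=(1,\xi).
$$

Then $\mathbf e^\delta\to\mathbf e^0$ in $C^1$ on compact sets. The first two derivatives of $\mathbf e^\delta$ are uniformly bounded. The flow is

$$
\partial_tS_t=(\mathbf c_t\cdot\mathbf e^\delta)S_t',\qquad
\mathbf c_t=\mathbb E\bigl[\mathbf e^\delta(\mathbf e^\delta)^{\mathsf T}(S_t')^2\bigr]^{-1}
\mathbb E\bigl[\mathbf e^\delta S_t'\,g'(S_t)\bigr], \tag{C.1}
$$

where functions inside expectations are evaluated at $X$. This system also makes sense at $\delta=0$.

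**Uniform estimates.** For a prescribed control $\mathbf c$, the first equation says that $S_t^{-1}$ is the flow of $-\mathbf c_t\cdot\mathbf e^\delta$. Denote the right side of the second equation by $\mathcal L_t^\delta(\mathbf c)$.

For controls with $\int_0^t|\mathbf c|\le\Theta$, Gronwall's inequality gives $|\log S_t'|\le C$ and $|S_t(\xi)|\le C(1+|\xi|)$. For two such controls, it gives

$$
|S_t-\tilde S_t|+|S_t'-\tilde S_t'|\le C(1+|\xi|)\int_0^t|\mathbf c-\tilde{\mathbf c}|.
$$

The constants depend on $\Theta$ and are uniform for small $\delta$. Since $\mathbb E[\mathbf e^\delta(\mathbf e^\delta)^{\mathsf T}]\to I_2$, the Gram matrices in (C.1) have uniformly bounded inverses. Thus $\mathcal L_t^\delta$ is uniformly bounded, and Lipschitz for the $L^1$ norm, on these controls. Picard iteration gives a unique solution, which continues as long as $\int_0^t|\mathbf c|$ stays bounded.

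**The limit system.** At $\delta=0$, the solution is $S_t(\xi)=\bar m_t+\sigma_t\xi$. By (C.1), the pair $(\bar m_t,\sigma_t)$ follows gradient ascent on

$$
\Upsilon(\bar m,\sigma)=\mathbb E[g(\bar m+\sigma V)],
$$

starting at $(0,1)$. Gaussian integration by parts gives $\dot\sigma=\sigma\,\mathbb E[g''(\bar m+\sigma V)]$. Hence $\sigma_t$ stays positive, and the control $\mathbf c^0$ exists for all time.

The function $\Upsilon$ is $\mu$-strongly concave, with maximum $g(x^*)$. Its optimality gap therefore contracts by at least the factor $e^{-2\mu T}$ by time $T$.

**Passage to the limit.** Take $\Theta=1+\int_0^T|\mathbf c^0|$. Until $\int_0^t|\mathbf c^\delta|$ reaches $\Theta$,

$$
|\mathbf c_t^\delta-\mathbf c_t^0|\le C\int_0^t|\mathbf c^\delta-\mathbf c^0|
+|\mathcal L_t^\delta(\mathbf c^0)-\mathcal L_t^0(\mathbf c^0)|.
$$

The last term is bounded and tends to zero for each $t$, by dominated convergence. Gronwall's inequality shows that $\Theta$ is not reached by time $T$ when $\delta$ is small, and that $\mathbf c^\delta\to\mathbf c^0$ in $L^1[0,T]$. Dominated convergence then gives $W_T\to\Upsilon(\bar m_T,\sigma_T)$. ∎

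## References

Ailer, E., Hartford, J. and Kilbertus, N. (2023). Sequential underspecified instrument selection for cause-effect estimation. *International Conference on Machine Learning*.

Akimoto, Y., Auger, A. and Hansen, N. (2012). Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. arXiv:1206.4968.

Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90.

Chen, S., Zhang, P. and Cui, Y. (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.

Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. *Annales de l'Institut Henri Poincaré C* 7.

de Melo, W. and van Strien, S. (1993). *One-Dimensional Dynamics*. Springer.

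D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

García Meixide, C. and van der Laan, M. J. (2025). Causal inference via implied interventions. arXiv:2506.21501.

Kallus, N. (2018). Instrument-armed bandits. *Algorithmic Learning Theory*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics* 23.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *Advances in Neural Information Processing Systems*.

Lin, S. and Syrgkanis, V. (2026). Policy improvement with terrible but valid instruments. arXiv:2611.38506.

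Ollivier, Y., Arnold, L., Auger, A. and Hansen, N. (2017). Information-geometric optimization algorithms: a unifying picture via invariance principles. *Journal of Machine Learning Research* 18.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.
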